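\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ot}{\tilde O}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[2]{\|#1\|_{(#2)^{-1}}}

\title{The Fourth-Root Price of Lifelong Reinforcement Learning\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider lifelong reinforcement learning (RL) in a linear contextual Markov decision process (MDP), where an adversary picks the task and the initial state of each episode and the agent should plan rarely. For $K$ episodes of horizon $H$, with dynamics features of dimension $d$ and task features of dimension $m$, Amani, Yang and Cheng obtained regret $\Ot(L\sqrt{(d^3+md^2)H^4K})$ with $dH\log(1+K/d)$ planning calls, where $L\ge1$ is a constant of the task features. Under the same assumptions and with the same number of calls, we give a polynomial-time algorithm with regret
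$\Ot(\min\{m,H\}^{1/4}d\sqrt{H^3K}+d^5H^5)$.
We also show that every algorithm, however often it plans, has regret $\Omega(\min\{m,d,\sqrt H\}^{1/4}d\sqrt{H^3K})$ for large $K$. The minimax regret is therefore $\tilde\Theta(m^{1/4}d\sqrt{H^3K})$ when $m\le\min\{d,\sqrt H\}$ and $K$ is large. In particular, lifelong RL is polynomially harder than single-task RL, even with known rewards and shared dynamics.
\end{abstract}

\section{Introduction}

An agent that stays in one environment for a long time will be given many different jobs. A warehouse robot fetches, sorts and cleans on the same floor, in an order that may depend on its own earlier mistakes. What it learns about the floor during one job should help with the others. It should also be able to start a job at once, without going through all its stored experience.

Amani, Yang and Cheng \cite{AYC} formalized this as regret minimization in a contextual MDP with linear dynamics. The context fixes the reward, and the agent must keep both its regret and its number of planning calls small on every task sequence. Under a completeness assumption, their algorithm UCBlvd makes at most $dH\log(1+K/d)$ planning calls and has regret
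\begin{equation}\label{eq:old}
\Ot\big(L\sqrt{(d^3+md^2)H^4K}\big)
\end{equation}
\cite[Theorem 2]{AYC}. We know of no later improvement of this theorem.

The single-task problem has meanwhile been settled at $\tilde\Theta(d\sqrt{H^3K})$ \cite{ZGS,HZZG,AJZ}, but this does not settle the lifelong problem. With $m$ tasks, one optimal learner per task gives leading regret $\Ot(d\sqrt{mH^3K})$ and multiplies the number of policy updates by $m$. Methods that ignore variances can pool data more easily, but their best rate is $\Ot(d\sqrt{H^4K})$ already for one task \cite{ZLKB}. So even with unlimited planning, the known techniques lose a factor $\min\{m,H\}^{1/2}$ against the single-task rate.

In this paper we reduce the factor to $\min\{m,H\}^{1/4}$, within the planning budget of UCBlvd (Theorem~\ref{thm:main}). We then prove that the fourth root cannot be improved when $m\le\min\{d,\sqrt H\}$ (Theorem~\ref{thm:lower}). For larger $m$ a gap remains. It is at most $H^{1/8}$, up to logarithms, when $d\ge\sqrt H$.

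Our starting point is that the assumptions behind \eqref{eq:old} leave room for only $m$ distinct reward functions, even if the context space is infinite (Proposition~\ref{prop:finite}). We use nothing else about the rewards. Our algorithm, Task-Boosted Least-Squares Value Iteration (TB-LSVI), fits each task on the data of all tasks. When $m\le H$, it gives a task's own samples about $\sqrt m$ times more influence than the others. It also spends a small number of steps on reward-free exploration, so that each task's value estimate is accurate on the states visited by other tasks.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|x\|_A=\sqrt{x^\top Ax}$ and $[x]_0^H=\min\{\max\{x,0\},H\}$. The symbol $\lesssim$ hides absolute constants, and $\Ot$ also hides logarithms. Throughout,
\[
T=KH,\qquad D=d\log(1+K/d),\qquad \iota=c\log(2mdT/\delta),
\]
where $\delta\in(0,1)$ and $c$ is a large absolute constant fixed in Appendix~\ref{app:warm}. In particular $\iota\ge1$ and $\log2\le D\le d\iota$.

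\subsection{Problem Formulation}

The model is that of \cite{AYC}. There are states $\mathcal S$, finitely many actions $\mathcal A$, and contexts $\mathcal W$. The rewards $r_h(s,a,w)\in[0,1]$ are known. The transition kernels $\PP_h(\cdot|s,a)$ are unknown and do not depend on $w$. Let $\PP_h[f](s,a)$ be the mean of $f$ under $\PP_h(\cdot|s,a)$. A policy consists of maps $\pi_h:\mathcal S\times\mathcal W\to\mathcal A$, and $V_h^\pi(s,w)$ is its expected reward from step $h$ on. The optimal values satisfy $V_{H+1}^*=0$ and
\[
Q_h^*(s,a,w)=r_h(s,a,w)+\PP_h[V_{h+1}^*(\cdot,w)](s,a),\qquad V_h^*(s,w)=\max_aQ_h^*(s,a,w).
\]
In episode $k$, an adversary who has seen the past reveals $s_1^k$ and $w^k$. The agent runs a policy $\pi^k$ and observes $s_1^k,a_1^k,\dots,s_{H+1}^k$. Its regret is
\[
R_K=\sum_{k=1}^K\big(V_1^*(s_1^k,w^k)-V_1^{\pi^k}(s_1^k,w^k)\big).
\]
As in \cite{AYC}, a \emph{planning call} is one backward pass over the stored data for all representative tasks. The multi-task policy stays fixed between calls. The initial policy uses no data and is not counted.

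\subsection{Assumptions}

The bound \eqref{eq:old} is proved under the following four assumptions.

\begin{assumption}[Linear MDP]\label{a:lin}
For known features $\phi(s,a)\in\RR^d$ and $\psi(s,a,w)\in\RR^{d'}$, we have $\PP_h(\cdot|s,a)=\ip{\mu_h(\cdot)}{\phi(s,a)}$ and $r_h=\ip{\eta_h}{\psi}$. Here $\mu_h$ is a vector of $d$ signed measures.
\end{assumption}

\begin{assumption}[Boundedness]\label{a:bd}
$\|\phi\|_2\le1$, $\|\psi\|_2\le1$, $\|\eta_h\|_2\le\sqrt{d'}$, and $\|\int f\,d\mu_h\|_2\le\sqrt d$ whenever $|f|\le1$.\footnote{The last condition is written $\|\mu_h(\mathcal S)\|_2\le\sqrt d$ in \cite{AYC,JYWJ}, and is used there in the form stated here.}
\end{assumption}

\begin{assumption}[Completeness]\label{a:comp}
Let $f(s,w)=\max_a[\ip{\nu}{\psi(s,a,w)}+\beta\|\phi(s,a)\|_{\La^{-1}}]_0^H$ with $\nu\in\RR^{d'}$, $\beta\in\RR$ and $\La\succ0$. For every such $f$ and every $h$, there is $\xi$ with $\|\xi\|_2\le H\sqrt{d'}$ and $\PP_h[f(\cdot,w)](s,a)=\ip{\xi}{\psi(s,a,w)}$ for all $s,a,w$.
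\end{assumption}

\begin{assumption}[Mappings]\label{a:map}
$\psi(s,a,w)=\phi(s,a)\otimes\rho(w)$ with $\rho(w)\in\RR^m$. There are known contexts $w^{(1)},\dots,w^{(n)}$, $n\le m$, such that each $\rho(w)$ is a linear combination of the $\rho(w^{(j)})$ with coefficients of $\ell_1$-norm at most $L$.
\end{assumption}

Our lower bound satisfies all four. Our upper bounds need only the next condition, in which the rewards need not be linear.

\begin{assumption}[Finitely many rewards]\label{a:fin}
The transitions and $\phi$ are as in Assumptions~\ref{a:lin} and~\ref{a:bd}. As $w$ ranges over $\mathcal W$, there are at most $m$ distinct reward functions $(r_h(\cdot,\cdot,w))_{h\in[H]}$.
\end{assumption}

\begin{proposition}\label{prop:finite}
Under Assumptions~\ref{a:lin}--\ref{a:map}, every $\rho(w)$ equals some $\rho(w^{(j)})$, so Assumption~\ref{a:fin} holds. Conversely, suppose Assumption~\ref{a:fin} holds with $\mathcal W=[m]$ and $r_h(\cdot,\cdot,j)=\ip{\eta_{h,j}}{\phi}$, where $\|\eta_{h,j}\|_2\le\sqrt d$. Then Assumptions~\ref{a:lin}--\ref{a:map} hold with $\rho(j)=e_j$ and $L=1$.
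\end{proposition}

The proof is in Appendix~\ref{app:warm}. From now on tasks are indexed by $j\in[m]$, and $j_k$ is the task of episode $k$.

\section{A Warm-up Algorithm}\label{sec:warm}

Proposition~\ref{prop:finite} already allows us to remove $L$ and the polynomial dependence on $m$ from \eqref{eq:old}. It is enough to run LSVI-UCB \cite{JYWJ} for every task on the pooled data, with rare updates \cite{APS,GXDY,WZG}.

\subsection{Algorithmic Notations}

Let $\phi_h^k=\phi(s_h^k,a_h^k)$. For bounded $f:\mathcal S\to\RR$, put
\[
\theta_h[f]=\int f\,d\mu_h,\qquad \eps_h^k[f]=f(s_{h+1}^k)-\PP_h[f](s_h^k,a_h^k).
\]
A \emph{regression} is specified by a regularizer $\lambda\ge1$ and weights $\omega_h^k>0$, where $\omega_h^k$ is determined before $s_{h+1}^k$ is drawn. It defines
\begin{align*}
\La_h^k&=\lambda I+\sum_{\tau<k}\omega_h^\tau\phi_h^\tau(\phi_h^\tau)^\top,&
\hat\theta_h^k[f]&=(\La_h^k)^{-1}\sum_{\tau<k}\omega_h^\tau\phi_h^\tau f(s_{h+1}^\tau),\\
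\ell_h^k&=\omega_h^k\wn{\phi_h^k}{\La_h^k}^2,&
S_h^k[f]&=\sum_{\tau<k}\omega_h^\tau\phi_h^\tau\eps_h^\tau[f].
\end{align*}
Since $\hat\theta_h^k[f]-\theta_h[f]=(\La_h^k)^{-1}(S_h^k[f]-\lambda\theta_h[f])$, every $f$ with values in $[0,H]$ satisfies
\begin{equation}\label{eq:ridge}
\|\hat\theta_h^k[f]-\theta_h[f]\|_{\La_h^k}\le\wn{S_h^k[f]}{\La_h^k}+H\sqrt{\lambda d}.
\end{equation}
A second subscript $i\in\{0,1,2\}$ will name the regression. \emph{Regression 0} has $\lambda_0=1$ and unit weights. Its confidence radius is $\beta_0=4dH\sqrt\iota$.

We write $\tilde k$ for the last episode up to and including $k$ that began with a planning call, and $\tilde k=1$ if there is none. Given $Q_h^k$, we set $V_h^k(s,j)=\max_aQ_h^k(s,a,j)$ and $V_{H+1}^k=0$.

\subsection{Details and Theoretical Analysis}

A planning call in episode $k$ computes, for all $j$ and $h=H,\dots,1$,
\[
Q_h^k(s,a,j)=\Big[r_h(s,a,j)+\ip{\hat\theta_{h,0}^k[V_{h+1}^k(\cdot,j)]}{\phi(s,a)}+\beta_0\wn{\phi(s,a)}{\La_{h,0}^k}\Big]_0^H.
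\]
The agent acts greedily for $Q_h^{\tilde k}$. It plans at the start of an episode if the sum of the $\ell_{h,0}^\tau$, over all steps since the previous call, exceeds $2$.

\begin{theorem}\label{thm:warm}
Under Assumption~\ref{a:fin}, the warm-up algorithm makes at most $dH\log(1+K/d)$ planning calls. With probability at least $1-\delta$, $R_K\lesssim\iota\sqrt{d^3H^4K}$.
\end{theorem}

This is still a factor $\sqrt{dH}$ above the single-task rate.

\section{Task-Boosted LSVI}\label{sec:main}

\subsection{Enabling Sample Sharing}

Three difficulties arise when one tries to close this gap on pooled data.

First, optimal single-task methods save $\sqrt d$ by applying the covering argument only to $V^k-V^*$, which becomes small at the observed states. With several tasks, $V^k(\cdot,j)$ may stay inaccurate at states that only other tasks visit. We therefore keep a reward-free bound $U$ on the errors of all tasks, and explore whenever $U$ is large.

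Second, the optimal value function of any task has total variance $O(H^2)$ in any episode. In episodes of other tasks, however, this variance may be concentrated on the very steps where the task needs accuracy. We limit the damage by favoring the task's own samples.

Third, the resulting Gram matrices change too quickly for our planning budget. We show that in each episode they are outdated at only a few steps, and at those steps we rely on a task-independent regression.

\subsection{Details of TB-LSVI}

Set
\[
\alpha=\frac1{d^3H^2\sqrt\iota},\qquad \gamma=\sqrt m\,\one\{m\le H\},\qquad \epsilon=\frac{\sqrt H}{d},\qquad \epsilon_h=\frac{H+1-h}{H}\,\epsilon .
\]

\paragraph{Two more regressions.}
\emph{Regression 1} has $\lambda_1=1$ and $\omega_{h,1}^k=\min\{1,\alpha/\wn{\phi_h^k}{\La_{h,1}^k}\}$. \emph{Regression 2} has one copy for each task $j$, with $\lambda_2=H$ and
\[
\omega_{h,2}^k(j)=\frac1{u_h^k}+\frac{\gamma\one\{j=j_k\}}{v_h^k}.
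\]
Here, with $M_h^k=HI+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top/u_h^\tau$,
\[
u_h^k=\max\{\wn{\phi_h^k}{M_h^k},1/T\},\qquad v_h^k=\max\{\wn{\phi_h^k}{\La_{h,2}^k(j_k)},1/T\}.
\]
We measure the influence of a sample by
\[
z_{h,1}^k=\omega_{h,1}^k\wn{\phi_h^k}{\La_{h,1}^k}\le\bar z_1:=\alpha,\qquad
z_{h,2}^k(j)=1+\gamma\one\{j=j_k\}\le\bar z_2:=2\sqrt H.
\]
In any formula concerning task $j$, regression 2 means the copy for $j$.

\paragraph{The uncertainty function.}
A planning call computes $U_{H+1}^k=0$ and
\begin{equation}\label{eq:U}
U_h^k(s)=\max_a\Big[\ip{\hat\theta_{h,0}^k[U_{h+1}^k]}{\phi(s,a)}+3\beta_0\wn{\phi(s,a)}{\La_{h,0}^k}\Big]_0^H.
\end{equation}
With each transition we store $y_h^k=\max\{U_h^{\tilde k}(s_h^k),U_{h+1}^{\tilde k}(s_{h+1}^k)\}$.

\paragraph{The action-value function.}
Fix $k,h,j$ and let $V=V_{h+1}^k(\cdot,j)$. For $\tau<k$, define the residual $\hat\eps^{\,\tau}=V(s_{h+1}^\tau)-\ip{\hat\theta_{h,0}^k[V]}{\phi_h^\tau}$. For $i\in\{1,2\}$ and a sequence $x=(x^\tau)_{\tau<k}$, let $|x|_i=(\sum_{\tau<k}(z_{h,i}^\tau x^\tau)^2)^{1/2}$. The radii are $\beta_{h,0}^k(j)=\beta_0$ and
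\begin{equation}\label{eq:beta}
\beta_{h,i}^k(j)=7\sqrt\iota\,|\hat\eps|_i+14d\sqrt\iota\,|y_h|_i+70\bar z_id^2H\iota+H\sqrt{\lambda_id},\qquad i=1,2.
\end{equation}
We keep the smallest of the three upper confidence bounds:
\begin{equation}\label{eq:Q}
Q_h^k(s,a,j)=\Big[r_h(s,a,j)+\min_{i\in\{0,1,2\}}\big\{\ip{\hat\theta_{h,i}^k[V]}{\phi(s,a)}+\beta_{h,i}^k(j)\wn{\phi(s,a)}{\La_{h,i}^k}\big\}\Big]_0^H.
\end{equation}

\begin{algorithm}[t]
\DontPrintSemicolon
Set $\tilde k=1$ and form $U^1,Q^1$ from the empty data set.\;
\For{$k=1,\dots,K$}{
Receive $s_1^k$ and $j_k$.\;
\If{$\sum_{\tau=\tilde k}^{k-1}\sum_{h=1}^H(\ell_{h,0}^\tau+\ell_{h,1}^\tau+u_h^\tau)>14$}{
Set $\tilde k=k$. For $h=H,\dots,1$, compute \eqref{eq:U}, and compute \eqref{eq:Q} for all $j$.\;}
\For{$h=1,\dots,H$}{
\lIf{$U_h^{\tilde k}(s_h^k)>\epsilon_h$}{play an action attaining $U_h^{\tilde k}(s_h^k)$ (an \emph{exploring step})}
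\lElse{play an action maximizing $Q_h^{\tilde k}(s_h^k,\cdot,j_k)$}
Update the weights and Gram matrices, observe $s_{h+1}^k$, and store $y_h^k$.\;}}
\caption{TB-LSVI}\label{alg}
\end{algorithm}

\subsection{Theoretical Analysis of TB-LSVI}

\begin{theorem}\label{thm:main}
Let $K\ge d^2H$. Under Assumption~\ref{a:fin}, and hence under Assumptions~\ref{a:lin}--\ref{a:map}, Algorithm~\ref{alg} makes at most $dH\log(1+K/d)$ planning calls. With probability at least $1-\delta$,
\[
R_K\lesssim\min\{m,H\}^{1/4}\,d\sqrt{H^3K}\;\iota^{3/2}+d^5H^5\iota^3 .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $m\ge1$, $d\ge11$, $H\ge4$ and $K\ge d^2H^3$. Consider any algorithm, possibly randomized and history dependent, with no limit on planning. There are an instance satisfying Assumptions~\ref{a:lin}--\ref{a:map} with $L=1$ and a fixed sequence of tasks and initial states for which
\[
\EE R_K\gtrsim\min\{m,d,\sqrt H\}^{1/4}\,d\sqrt{H^3K}.
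\]
\end{theorem}

Taking $\delta=1/T$, the two theorems show that the minimax expected regret is $\tilde\Theta(m^{1/4}d\sqrt{H^3K})$ for $m\le\min\{d,\sqrt H\}$ and $K\ge d^8H^7$. In this range, planning rarely costs at most logarithmic factors.

\begin{remark}
Up to logarithms, the leading term of Theorem~\ref{thm:main} is smaller than \eqref{eq:old} by the factor $L\sqrt{(d+m)H}/\min\{m,H\}^{1/4}$. For small $K$ one can run the warm-up algorithm instead. The better of our two bounds is never worse than \eqref{eq:old}, up to logarithms.
\end{remark}

\begin{remark}
A planning call takes $O(mHK|\mathcal A|d^2)$ arithmetic operations. The policies are deterministic and Markov. If $\La_{h,2}^k(j)-M_h^k$ is stored for each $j$, only the current task's matrix changes in an episode. A step between calls then takes $O(|\mathcal A|d^2+d^3)$ operations, whatever $k$ and $m$ are.
\end{remark}

\subsection{Proof Sketch of Theorems~\ref{thm:main} and~\ref{thm:lower}}

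Full proofs are in Appendices~\ref{app:main} and~\ref{app:lower}. The following lemmas assume the setting of Theorem~\ref{thm:main}. The first is deterministic.

\begin{lemma}\label{lem:pot}
For all $h,j,k$ we have $v_h^k\le u_h^k$ and $\omega_{h,2}^k(j)\wn{\phi_h^k}{\La_{h,2}^k(j)}\le z_{h,2}^k(j)$. Moreover,
\[
\sum_k\ell_{h,0}^k\le2D,\qquad\sum_k\ell_{h,1}^k\le2D,\qquad\sum_ku_h^k\le10D,\qquad\gamma\sum_{k:j_k=j}v_h^k\le10D.
\]
\end{lemma}

The other two hold on an event $\mathcal E$ of probability at least $1-\delta/2$, defined in Appendix~\ref{app:event}.

\begin{lemma}\label{lem:opt}
On $\mathcal E$, let $k=\tilde k$ and $V=V_{h+1}^k(\cdot,j)$. For all $h,j,i$,
\[
\|\hat\theta_{h,i}^k[V]-\theta_h[V]\|_{\La_{h,i}^k}\le\beta_{h,i}^k(j)\qquad\text{and}\qquad V_h^k(\cdot,j)\ge V_h^*(\cdot,j).
\]
\end{lemma}

\begin{lemma}\label{lem:rad}
On $\mathcal E$, the number $N$ of exploring steps satisfies $N\lesssim d^4H^4D\iota$. Whenever $k=\tilde k$,
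\[
\beta_{h,1}^k(j)\lesssim H\sqrt{D\iota},\qquad\beta_{h,2}^k(j)\lesssim\sqrt\iota\,A_h(j)+d^3H^{7/2}\iota\sqrt D,
\]
where $A_h(j)^2=\sum_{\tau=1}^K(1+\gamma^2\one\{j_\tau=j\})\big(\eps_h^\tau[V_{h+1}^*(\cdot,j)]^2+H\big)$.
\end{lemma}

To see where the fourth root comes from, let $m\le H$ and $W_h(j)=\sum_{k:j_k=j}v_h^k$. The main part of the regret is $\sum_{h,j}A_h(j)W_h(j)$. Total variance bounds give $\sum_{h,j}A_h(j)^2=\Ot((m+\gamma^2)H^2K)$. Lemma~\ref{lem:pot} bounds both the sum and the maximum of $W_h(\cdot)$, so $\sum_{h,j}W_h(j)^2\lesssim HD^2/\gamma$. By Cauchy--Schwarz, the loss against the single-task rate is $\sqrt{m/\gamma+\gamma}$, which is smallest at $\gamma=\sqrt m$.

For the lower bound, we place $g^2$ tasks on the lines of a plane over $\mathbb Z_g$. Each unknown parameter matters to one task and is observed by $g$ tasks. All but that one task observe it with variance larger by a factor of order $g$, so pooling gains only a constant. Two lines meet rarely, and this keeps the task's own line optimal.

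\section{Related Work}

\paragraph{Lifelong RL and Contextual MDPs.}
The closest work is \cite{AYC}, from which we take the problem, the assumptions and the notion of a planning call. Wu et al.\ \cite{WBY} study tabular MDPs with an adversarial vector of reward weights. Their weights range over a continuum, which Proposition~\ref{prop:finite} rules out here. For tabular MDPs with adversarial action-set contexts, Chen and Zhang \cite{CZ} obtain regret that depends only logarithmically on the number of contexts. Theorem~\ref{thm:lower} shows that reward contexts in linear MDPs have a polynomial cost.

\paragraph{Single-Task Linear MDPs.}
The rate $\Ot(d\sqrt{H^3K})$ is due to \cite{HZZG,AJZ}; see also \cite{HCH}. Zhao et al.\ \cite{ZDH} recently obtained it with additive term $d^5H^4$, which for $m=1$ is smaller than ours. These works weight samples by estimated variances. We do not, but we use their splitting $V^k=V^*+(V^k-V^*)$, which goes back to \cite{AOM}. Our lower bound extends the single-task hypercube construction of Zhou et al.\ \cite{ZGS}.

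\paragraph{Reweighting and Exploration.}
The weights of regression 1 come from corruption-robust bandits \cite{HZZG2}. Equalizing the influence of samples, and building radii from residuals, follow Zhao et al.\ \cite{SAVE}. The function $U$ is a reward-free value function in the style of \cite{WDYS}. Switching to exploration at uncertain states appears in \cite{KS,AJZ}. The new ingredients here are the task-dependent boost, its analysis under a task-independent planning rule, and the multi-task lower bound.

\section{Discussion}

We improved the regret bound of \cite{AYC} in $d$, $H$, $m$ and $L$ without extra planning, and found the minimax rate for $m\le\min\{d,\sqrt H\}$ and large $K$. We did not find it for all $m$. When $m\ge H$, $d\ge\sqrt H$ and $K$ is large, it lies between $dH^{13/8}\sqrt K$ and $dH^{7/4}\sqrt K$, up to logarithms. We also did not treat the variants in the appendices of \cite{AYC}, with unknown rewards or non-product features. Finally, Proposition~\ref{prop:finite} shows that, with product features, sharing computation across a continuum of distinct tasks requires a condition other than Assumption~\ref{a:comp}.

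\appendix

\section{Proofs of Sections 2 and \ref{sec:warm}}\label{app:warm}

\subsection{Proof of Proposition~\ref{prop:finite}}

Let $u=\int d\mu_1$, so that $\ip{u}{\phi(s,a)}=1$ for all $s,a$. In particular, $\phi$ never vanishes. Assumption~\ref{a:comp} with $\nu=0$, $\beta=1$ and $\La=I$ gives a strictly positive $f$. Its backup $\ip{\xi}{\phi\otimes\rho(w)}$ is then positive, so $\rho(w)\ne0$ for every $w$.

Let $\mathcal G$ be the linear space of functions $w\mapsto\ip{v}{\rho(w)}$. The choice $\nu=u\otimes v$, $\beta=0$ gives $f(s,w)=[\ip{v}{\rho(w)}]_0^H$. This function does not depend on $s$, so it equals its own backup. Assumption~\ref{a:comp}, read at one fixed $(s,a)$, shows that it lies in $\mathcal G$. After rescaling, $\mathcal G$ is closed under clipping to $[0,1]$.

Take distinct vectors $\rho(w_1),\dots,\rho(w_q)$. Choose $v$ so that the numbers $x_i=\ip{v}{\rho(w_i)}$ are distinct and nonzero. The functions $g_l(w)=[\ip{v}{\rho(w)}/x_l]_0^1$ lie in $\mathcal G$, and
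\[
|x_l|\,g_l(w_i)=\one\{x_ix_l>0\}\min\{|x_i|,|x_l|\}.
\]
This matrix has one diagonal block for each sign. For $0<t_1<t_2<\cdots$, the matrix $(\min\{t_i,t_l\})$ has determinant $t_1\prod_i(t_{i+1}-t_i)\ne0$. So $(g_l(w_i))$ is nonsingular. Each $g_l$ is linear in $\rho$, so the $\rho(w_i)$ are linearly independent. A vector $\rho(w)$ different from all the $\rho(w^{(j)})$ would therefore lie outside their span, contrary to Assumption~\ref{a:map}.

For the converse, take $\eta_h=\sum_j\eta_{h,j}\otimes e_j$ and $\xi=\sum_j\theta_h[f(\cdot,j)]\otimes e_j$. Their norms are at most $\sqrt{md}$ and $H\sqrt{md}$. \qed

\subsection{Tools Common to Both Algorithms}

Let $\mathcal V$ be the class of functions
\[
s\mapsto\max_a\Big[r(s,a)+\min_{i\in\{0,1,2\}}\{\ip{x_i}{\phi(s,a)}+\|X_i\phi(s,a)\|_2\}\Big]_0^H,
\]
where $r$ is zero or some $r_h(\cdot,\cdot,j)$, and $\|x_i\|_2,\|X_i\|_F\le R:=(2dT\iota)^{C_0}$. In both algorithms the weights are at most $2T^2$, the fitted vectors have norm at most $2T^3$, the residuals are at most $2T$ in absolute value, and $y_h^k\le H$. So the radii are polynomial in $d,T,\iota$. For a suitable absolute constant $C_0$, independent of $c$, all $V_h^k(\cdot,j)$ and $U_h^k$ therefore lie in $\mathcal V$.

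Covering each parameter ball at radius $1/(4K)$ gives a deterministic $1/(2K)$-net $\mathcal N\subset\mathcal V$ in the supremum norm, with $|\mathcal N|\le(mH+1)(1+8KR)^{6d^2}$. Thus $\log|\mathcal N|\lesssim d^2(\log(2mdT)+\log\iota)$, and we can fix the absolute constant $c$ so that
\begin{equation}\label{eq:c}
e^{-\iota}\le\frac{\delta}{100mT},\qquad|\mathcal N|e^{-d^2\iota}\le\frac{\delta}{100mT}.
\end{equation}

\begin{lemma}\label{lem:ols}
With probability at least $1-\delta/100$, $\|\hat\theta_{h,0}^k[f]-\theta_h[f]\|_{\La_{h,0}^k}\le\beta_0$ for all $f\in\mathcal V$, $h$ and $k$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:aps} with $x=d^2\iota$ to every $h$ and $f\in\mathcal N$. This gives $\wn{S_{h,0}^k[f]}{\La_{h,0}^k}^2\le H^2(D+2d^2\iota)\le3d^2H^2\iota$. Passing from $\mathcal N$ to $\mathcal V$ changes each $\eps_h^\tau[f]$ by at most $1/K$, and so changes the norm by at most $1$. Now use \eqref{eq:ridge}.
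\end{proof}

\begin{lemma}\label{lem:dec}
Let $e_h^k=V_h^{\tilde k}(s_h^k,j_k)-r_h(s_h^k,a_h^k,j_k)-\PP_h[V_{h+1}^{\tilde k}(\cdot,j_k)](s_h^k,a_h^k)$. With probability at least $1-\delta/100$,
\[
\sum_k(V_1^{\tilde k}-V_1^{\pi^k})(s_1^k,j_k)\le\sum_{k,h}e_h^k+2H\sqrt{2T\iota}.
\]
\end{lemma}
\begin{proof}
Let $f_h^k=(V_h^{\tilde k}-V_h^{\pi^k})(\cdot,j_k)$. The Bellman equation of $\pi^k$ gives
\[
f_h^k(s_h^k)=e_h^k+f_{h+1}^k(s_{h+1}^k)-\eps_h^k[f_{h+1}^k].
\]
The last terms are martingale differences bounded by $2H$. Sum over $k,h$ and apply Azuma's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:warm}}

Lemma~\ref{lem:ell} gives $\sum_{k,h}\ell_{h,0}^k\le2HD$, so there are at most $HD$ calls. It also gives $\La_{h,0}^k\preceq e^2\La_{h,0}^{\tilde k}$. On the event of Lemma~\ref{lem:ols}, the bonus dominates the regression error. Backward induction then gives $V_h^{\tilde k}\ge V_h^*$, and
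\[
e_h^k\le2\beta_0\wn{\phi_h^k}{\La_{h,0}^{\tilde k}}\lesssim\beta_0(\ell_{h,0}^k)^{1/2}.
\]
By Lemma~\ref{lem:dec} and Cauchy--Schwarz, $R_K\lesssim\beta_0H\sqrt{KD}+H\sqrt{T\iota}\lesssim\iota\sqrt{d^3H^4K}$. \qed

\section{Proofs of Section \ref{sec:main}: the Upper Bound}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:pot}}

Since $\La_{h,2}^k(j)\succeq M_h^k\succeq HI$, the first two claims follow from the definitions. They also give
\begin{equation}\label{eq:l2}
\ell_{h,2}^k(j)\le(1+\gamma)\wn{\phi_h^k}{M_h^k}\le\min\{(1+\gamma)u_h^k,\,2\}.
\end{equation}
The bounds for regressions 0 and 1 follow from Lemma~\ref{lem:ell}.

The weights in $M_h^k$ and $\La_{h,2}^k(j)$ are at most $\bar\omega=2\sqrt H\,T$. Since $K\ge d^2H$,
\[
1+\frac{K\bar\omega}{dH}\le1+2(K/d)^3\le(1+K/d)^4.
\]
Lemma~\ref{lem:ell} therefore bounds both $\sum_k\wn{\phi_h^k}{M_h^k}^2/u_h^k$ and $\sum_k\ell_{h,2}^k(j)$ by $8D$. Finally,
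\[
u_h^k\le\frac1T+\frac{\wn{\phi_h^k}{M_h^k}^2}{u_h^k},\qquad\gamma v_h^k\le\frac\gamma T+\ell_{h,2}^k(j_k).
\]
Each of the last two sums in the lemma is thus at most $1+8D\le10D$. \qed

\subsection{The Event $\mathcal E$}\label{app:event}

Let $\mathcal E$ be the intersection of the following four events.

\medskip\noindent\textbf{(E1)} The event of Lemma~\ref{lem:ols}.

\medskip\noindent\textbf{(E2)} For all $i\in\{1,2\}$, $h,j,k$ and $f\in\mathcal N$, with $V^*=V_{h+1}^*(\cdot,j)$,
\begin{align*}
\wn{S_{h,i}^k[V^*]}{\La_{h,i}^k}&\le7\sqrt\iota\,|\eps_h[V^*]|_i+11\bar z_iH\iota,\\
\wn{S_{h,i}^k[f-V^*]}{\La_{h,i}^k}&\le7d\sqrt\iota\,|\eps_h[f-V^*]|_i+22\bar z_iHd^2\iota.
\end{align*}
By Lemma~\ref{lem:pot}, we may apply Lemma~\ref{lem:bern} with $x=\iota$ and with $x=d^2\iota$. By \eqref{eq:c}, the failure probability is at most $8\delta/100$.

\medskip\noindent\textbf{(E3)} The sum of $-\eps_h^k[U_{h+1}^{\tilde k}]$ over the $N$ exploring steps is at most $H\sqrt{2N\iota}$.

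Whether a step explores is known before its transition. So these terms, listed in order and padded with zeros, are martingale differences bounded by $H$. Azuma's inequality for each length up to $T$ gives failure probability at most $\delta/100$.

\medskip\noindent\textbf{(E4)} With $\Gamma=5H^2K+H^3\iota$,
\[
\max_j\sum_{k,h}\big(\eps_h^k[V_{h+1}^*(\cdot,j)]^2+H\big)\le\Gamma,\qquad\sum_{k,h}\big(\eps_h^k[V_{h+1}^*(\cdot,j_k)]^2+H\big)\le\Gamma.
\]
Here we use a standard telescoping argument (compare \cite{ZJD}), which is valid whatever policy is played. Condition on the start of episode $k$, including $j_k$. Put $X_h=V_h^*(s_h^k,j)$ and $Y_h=\PP_h[V_{h+1}^*(\cdot,j)](s_h^k,a_h^k)$. Rewards are nonnegative, so $0\le Y_h\le X_h\le H$. Hence
\[
\EE\sum_h(X_{h+1}-Y_h)^2=\EE\sum_h(X_{h+1}^2-Y_h^2)\le\EE\sum_h(X_h^2-Y_h^2)\le2H\,\EE\sum_h(X_h-Y_h)=2HX_1\le2H^2.
\]
The sum inside the first expectation is at most $H^3$. Lemma~\ref{lem:mult}, used $m+1$ times, gives failure probability at most $2\delta/100$.

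\medskip Altogether, $\Pr(\mathcal E)\ge1-\delta/2$.

\subsection{Proof of Lemma~\ref{lem:opt}}

For the analysis only, define $B_{H+1}^k=0$ and
\[
B_h^k(s)=\max_a\Big[\PP_h[B_{h+1}^k](s,a)+2\beta_0\wn{\phi(s,a)}{\La_{h,0}^k}\Big]_0^H.
\]
The Gram matrices grow with $k$, so $B_h^k$ is nonincreasing in $k$. By (E1) and backward induction, $B_h^{\tilde\tau}\le U_h^{\tilde\tau}$ for every episode $\tau$. Therefore
\begin{equation}\label{eq:BU}
B_h^k\le U_h^{\tilde\tau}\qquad\text{for all }\tau\le k.
\end{equation}

Fix $k=\tilde k$ and $j$. We prove the confidence bounds together with
\begin{equation}\label{eq:sand}
0\le V_h^k(\cdot,j)-V_h^*(\cdot,j)\le B_h^k
\end{equation}
by backward induction on $h$. At $H+1$, \eqref{eq:sand} is trivial. Assume it at $h+1$, and write $V=V_{h+1}^k(\cdot,j)$ and $V^*=V_{h+1}^*(\cdot,j)$. The confidence bound for $i=0$ is (E1), so let $i\in\{1,2\}$.

For $\tau<k$, the induction hypothesis and \eqref{eq:BU} give
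\[
0\le(V-V^*)(s_{h+1}^\tau)\le U_{h+1}^{\tilde\tau}(s_{h+1}^\tau),\qquad
0\le\PP_h[V-V^*](s_h^\tau,a_h^\tau)\le B_h^k(s_h^\tau)\le U_h^{\tilde\tau}(s_h^\tau).
\]
Hence $|\eps_h^\tau[V-V^*]|\le y_h^\tau$. Next,
\[
\hat\eps^{\,\tau}-\eps_h^\tau[V^*]=\eps_h^\tau[V-V^*]+\ip{\theta_h[V]-\hat\theta_{h,0}^k[V]}{\phi_h^\tau}.
\]
By (E1), the squares of these inner products sum to at most $\beta_0^2$. So
\begin{equation}\label{eq:res}
|\hat\eps-\eps_h[V^*]|_i\le|y_h|_i+\bar z_i\beta_0.
\end{equation}
Choose $f\in\mathcal N$ with $\|f-V\|_\infty\le1/(2K)$. Then $|\eps_h^\tau[V-f]|\le1/K$, which gives
\[
\wn{S_{h,i}^k[V-f]}{\La_{h,i}^k}\le\bar z_i,\qquad|\eps_h[f-V^*]|_i\le|y_h|_i+\bar z_i.
\]
Split $V=V^*+(f-V^*)+(V-f)$. By (E2) and \eqref{eq:res},
\begin{align*}
\wn{S_{h,i}^k[V]}{\La_{h,i}^k}
&\le7\sqrt\iota\,(|\hat\eps|_i+|y_h|_i+\bar z_i\beta_0)+11\bar z_iH\iota+7d\sqrt\iota\,(|y_h|_i+\bar z_i)+22\bar z_iHd^2\iota+\bar z_i\\
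&\le7\sqrt\iota\,|\hat\eps|_i+14d\sqrt\iota\,|y_h|_i+70\bar z_id^2H\iota.
\end{align*}
With \eqref{eq:ridge} and \eqref{eq:beta}, this is the confidence bound for $i$.

It follows that the $i$th term of the minimum in \eqref{eq:Q} exceeds $\PP_h[V](s,a)$ by an amount between zero and twice its bonus. Thus
\begin{equation}\label{eq:two}
Q_h^*(s,a,j)\le Q_h^k(s,a,j)\le r_h(s,a,j)+\PP_h[V](s,a)+2\min_i\beta_{h,i}^k(j)\wn{\phi(s,a)}{\La_{h,i}^k}.
\end{equation}
Take $i=0$ on the right, and use $V\le V^*+B_{h+1}^k$ and $Q_h^k-Q_h^*\le H$. This proves \eqref{eq:sand} at $h$. \qed

\subsection{Proof of Lemma~\ref{lem:rad}}

Let $Z_h^k=U_h^{\tilde k}(s_h^k)-\epsilon_h$. A step explores exactly when $Z_h^k>0$, and $Z_{H+1}^k=0$. At an exploring step, (E1) and $\epsilon_h-\epsilon_{h+1}=\epsilon/H$ give
\[
\frac\epsilon H\le Z_{h+1}^k-Z_h^k-\eps_h^k[U_{h+1}^{\tilde k}]+4\beta_0\wn{\phi_h^k}{\La_{h,0}^{\tilde k}}.
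\]
Consider a maximal run of consecutive exploring steps in an episode. The value of $Z$ is positive at its start and nonpositive just after its end. So the $Z$ terms telescope to a negative number.

The planning rule ensures that, in every episode,
\begin{equation}\label{eq:stale}
\sum_{\tau=\tilde k}^{k-1}\sum_h(\ell_{h,0}^\tau+\ell_{h,1}^\tau+u_h^\tau)\le14.
\end{equation}
By Lemma~\ref{lem:ell}, $\La_{h,i}^k\preceq e^{14}\La_{h,i}^{\tilde k}$ for $i=0,1$. Sum over all exploring steps, and use (E3), Cauchy--Schwarz and Lemma~\ref{lem:pot}:
\[
N\epsilon/H\lesssim H\sqrt{N\iota}+\beta_0\sqrt{NHD}.
\]
Hence $N\lesssim\beta_0^2H^3D/\epsilon^2\lesssim d^4H^4D\iota$.

If $y_h^\tau>\epsilon$, then episode $\tau$ contains an exploring step. So $|y_h|_i^2\le\epsilon^2\sum_\tau(z_{h,i}^\tau)^2+\bar z_i^2H^2N$. Insert this and \eqref{eq:res} into \eqref{eq:beta}. Since $d^2\epsilon^2=H$,
\[
\beta_{h,i}^k(j)\lesssim\Big(\iota\sum_{\tau\le K}(z_{h,i}^\tau)^2\big(\eps_h^\tau[V_{h+1}^*(\cdot,j)]^2+H\big)\Big)^{1/2}+\bar z_id^3H^3\iota\sqrt D+H\sqrt{\lambda_id}.
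\]
For $i=2$ this is the claim. For $i=1$, use $\sum_\tau(z_{h,1}^\tau)^2\le\sum_\tau\ell_{h,1}^\tau\le2D$, the value of $\alpha$, and $D\ge d\log2$, which holds because $K\ge d$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:pot}, the quantities in the planning rule sum to at most $14HD$ over all episodes. Each call uses up more than $14$, so there are at most $HD$ calls.

Now work on $\mathcal E$ and on the event of Lemma~\ref{lem:dec}. Let
\[
b_h^k=\min_i\beta_{h,i}^{\tilde k}(j_k)\wn{\phi_h^k}{\La_{h,i}^{\tilde k}}.
\]
At an exploring step, $e_h^k\le H$. At any other step, $e_h^k\le2b_h^k$ by \eqref{eq:two}. By Lemmas~\ref{lem:opt} and~\ref{lem:dec},
\begin{equation}\label{eq:R}
R_K\le2\sum_{k,h}b_h^k+HN+2H\sqrt{2T\iota}.
\end{equation}
Let $\kappa=\min\{m,H\}$. Define the exceptional steps of episode $k$ by
\[
\mathcal H_k=\begin{cases}\{h:\sum_{\tau=\tilde k}^{k-1}u_h^\tau>1/\gamma\}&\text{if }m\le H,\\[2pt]
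\{h:u_h^k>H^{-1/2}\sum_{h'}u_{h'}^k\}&\text{if }m>H.\end{cases}
\]
In both cases $|\mathcal H_k|\le14\sqrt\kappa$. In the first case this follows from \eqref{eq:stale}.

\paragraph{Exceptional steps.}
Here we use regression 1. Considering the cases $\omega_{h,1}^k=1$ and $\omega_{h,1}^k<1$ shows that $\wn{\phi_h^k}{\La_{h,1}^k}\le(\ell_{h,1}^k)^{1/2}+\ell_{h,1}^k/\alpha$. Recall that $\La_{h,1}^k\preceq e^{14}\La_{h,1}^{\tilde k}$. By Lemmas~\ref{lem:pot} and~\ref{lem:rad} and Cauchy--Schwarz,
\begin{equation}\label{eq:exc}
\sum_k\sum_{h\in\mathcal H_k}b_h^k\lesssim H\sqrt{D\iota}\Big(\sqrt{\sqrt\kappa K\cdot HD}+\frac{HD}\alpha\Big)=\kappa^{1/4}D\sqrt{H^3K\iota}+d^3H^4D^{3/2}\iota.
\end{equation}

\paragraph{Other steps.}
Here we use regression 2. For $h\notin\mathcal H_k$, the sum $(1+\gamma)\sum_{\tau=\tilde k}^{k-1}u_h^\tau$ is at most $2$ if $m\le H$, and at most $14$ if $m>H$. By \eqref{eq:l2} and Lemma~\ref{lem:ell}, $\wn{\phi_h^k}{\La_{h,2}^{\tilde k}(j_k)}\le e^7v_h^k$. Lemmas~\ref{lem:pot} and~\ref{lem:rad} then give
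\begin{equation}\label{eq:reg}
\sum_k\sum_{h\notin\mathcal H_k}b_h^k\lesssim\sqrt\iota\,\Sigma+d^3H^{9/2}D^{3/2}\iota,\qquad\Sigma:=\sum_k\sum_{h\notin\mathcal H_k}A_h(j_k)v_h^k.
\end{equation}

Suppose $m\le H$, and let $W_h(j)=\sum_{k:j_k=j}v_h^k$. By Lemma~\ref{lem:pot}, $\max_jW_h(j)\le10D/\gamma$ and $\sum_jW_h(j)\le10D$. By (E4), $\sum_{h,j}A_h(j)^2\le(m+\gamma^2)\Gamma=2m\Gamma$. Therefore
\[
\Sigma\le\sum_{h,j}A_h(j)W_h(j)\le\sqrt{2m\Gamma}\,\sqrt{100HD^2/\gamma}\lesssim m^{1/4}D\sqrt{H\Gamma}.
\]

Suppose $m>H$. Then $\gamma=0$, and (E4) gives $\sum_hA_h(j)^2\le\Gamma$ for each $j$. By the definition of $\mathcal H_k$, we have $\sum_{h\notin\mathcal H_k}(u_h^k)^2\le H^{-1/2}(\sum_hu_h^k)^2$. Cauchy--Schwarz within each episode gives
\[
\Sigma\le\sqrt\Gamma\,H^{-1/4}\sum_{k,h}u_h^k\le10H^{1/4}D\sqrt{H\Gamma}.
\]

In both cases $\Sigma\lesssim\kappa^{1/4}D(\sqrt{H^3K}+H^2\sqrt\iota)$. Combine this with \eqref{eq:R}, \eqref{eq:exc} and \eqref{eq:reg}. Since $HN\lesssim d^4H^5D\iota$ and $D\le d\iota$, the theorem follows. \qed

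\section{Proofs of Section \ref{sec:main}: the Lower Bound}\label{app:lower}

For a general algorithm, $V_1^{\pi^k}$ means the conditional expected return of episode $k$.

\subsection{The Instances}

Let $G=\min\{\sqrt m,\sqrt{d/11},(H/4)^{1/4}\}\ge1$. Let $g$ be the largest prime at most $G$, or $g=1$ if $G<2$. By Bertrand's postulate, $g\ge G/2$. Put
\begin{gather*}
p=\Big\lfloor\frac H{4g}\Big\rfloor,\qquad H_0=H-p(g+1),\qquad d_0=d-4g^2-g,\\
q_0=\frac1{2p},\qquad q_1=\frac{gq_0}8,\qquad\sigma=2q_0+2(g-1)q_1,\qquad\Delta=\frac g{100}\sqrt{\frac{q_0}K}.
\end{gather*}
Then $p\ge\max\{g^3,H/(8g)\}$, $H_0\ge H/2$ and $d_0\ge d/2$. Moreover,
\begin{equation}\label{eq:par}
\sigma\le2g^2q_0\le\frac1g,\qquad d_0\Delta\le\frac{q_0}{16g^2}\le\frac12\min\{q_0,q_1\}.
\end{equation}
The bound on $d_0\Delta$ holds because $\sqrt{q_0K}\ge dH\ge d_0g^3$.

The tasks are $j=(j_1,j_2)\in J=\mathbb Z_g^2$. In this subsection and the next, $j_1$ and $j_2$ denote coordinates. If $m>g^2$, we add unused tasks with zero reward. The unknown parameter $\vartheta$ consists of vectors $\vartheta_{t,j}\in\{\pm\Delta\}^{d_0}$ for $t\in[p]$ and $j\in J$.

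A state is a label together with a time stamp. Each $j$ has four labels: a \emph{track} $\mathsf{tr}_j$, two \emph{junctions} $\mathsf x_j^\pm$, and a \emph{goal} $\mathsf{go}_j$. An action is a pair $(b,o)$ with $b\in\{\pm1\}^{d_0}$ and $o\in J\cup\{\mathrm{exit}\}$. An episode has $p$ rounds of $g+1$ steps, followed by $H_0$ final steps. The label changes in only two ways.

\begin{enumerate}
\item At step $v+1$ of round $t$, for $v\in\{0,\dots,g-1\}$, the $g$ tracks indexed by $J_{t,v}=\{j:j_1+tj_2\equiv v\bmod g\}$ are \emph{active}. From an active track $\mathsf{tr}_i$, the agent moves to $\mathsf x_j^\pm$, for $j\in J_{t,v}$, with probability
\[
q_{ij}\pm\ip{b}{\vartheta_{t,j}},\qquad\text{where }q_{jj}=q_0\text{ and }q_{ij}=q_1\text{ for }i\ne j.
\]
It stays on $\mathsf{tr}_i$ with the remaining probability $1-\sigma$.
\item At the last step of a round, an agent at a junction moves to $\mathsf{tr}_o$ if $o\in J$. If $o=\mathrm{exit}$, it moves from $\mathsf x_j^+$ to $\mathsf{go}_j$, and from $\mathsf x_j^-$ to $\mathsf{tr}_j$.
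\end{enumerate}

In each final step, task $j$ pays $1$ at $\mathsf{go}_j$ and $1/2$ at $\mathsf{tr}_j$. All other rewards are zero. The tasks in $J$ arrive cyclically, and each starts on its own track. So each occurs at most $2K/g^2$ times.

\paragraph{Checking the assumptions.}
Split $\RR^d$ into three blocks: one coordinate $e_y$ for each label $y$, one coordinate $e'_l$ for each $l\in\mathbb Z_g$, and a copy of $\RR^{d_0}$. At an active track $\mathsf{tr}_i$, let $\phi=(e'_{i_2}+b/\sqrt{d_0})/\sqrt2$. Elsewhere the next label $y$ is determined, and we let $\phi=e_y/\sqrt2$. These features have norm at most $1$ and do not depend on $\vartheta$.

The coordinates of $\mu_h$ are the following measures on states with time stamp $h+1$.
\begin{itemize}
\item Coordinate $e_y$ is $\sqrt2\,\delta_y$, where $\delta_y$ is the point mass at $y$.
\item Coordinate $e'_l$ is $\sqrt2$ times the transition law, at $\vartheta=0$, of the unique active track with $i_2=l$.
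\item Coordinate $l$ of the last block is $\sqrt{2d_0}\sum_{j\in J_{t,v}}\vartheta_{t,j,l}(\delta_{\mathsf x_j^+}-\delta_{\mathsf x_j^-})$.
\end{itemize}
At steps with no active track, use $\sqrt2$ times a fixed point mass in the second block, and zero in the third. By \eqref{eq:par}, $\ip{\mu_h}{\phi(s,a)}$ is a probability measure for every $h,s,a$. It agrees with the description above when $s$ has time stamp $h$. The squared total variations of the coordinates sum to at most $10g^2+8(gd_0\Delta)^2\le11g^2\le d$.

The rewards are $\ip{\eta_{h,j}}{\phi}\in[0,1]$, with $\eta_{h,j}=\sqrt2(e_{\mathsf{go}_j}+\frac12e_{\mathsf{tr}_j})$ in the final steps and $\eta_{h,j}=0$ before. By Proposition~\ref{prop:finite}, Assumptions~\ref{a:lin}--\ref{a:map} hold with $L=1$.

\subsection{Each Task Prefers Its Own Track}

Fix $\vartheta$ and a task $j$. Define the \emph{loss} of an episode as $1-\text{return}/H_0$. Let $\mathcal L_t(i)$ be the least expected loss from $\mathsf{tr}_i$ at the start of round $t$, where $t=p+1$ means the start of the final steps. Put
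\[
\bar q=q_0+d_0\Delta,\qquad\mathcal L_t=\tfrac12(1-\bar q)^{p+1-t}.
\]
Since $p\bar q\le17/32$, we have $1/5\le\mathcal L_t\le1/2$.

\begin{lemma}\label{lem:track}
$\mathcal L_t(j)=\mathcal L_t$, and $\mathcal L_t(i)\ge\mathcal L_t+1/(20g^2)$ for $i\ne j$.
\end{lemma}
\begin{proof}
For $i\ne j$, let $\chi_t$ indicate that $i$ and $j$ are active at the same step of round $t$. This means $(i_1-j_1)+t(i_2-j_2)\equiv0\bmod g$. Since $g$ is prime whenever two distinct tasks exist, such rounds are at least $g$ apart. Define
\[
\varrho_t(i)=\frac{q_0}\sigma-2q_1\sum_{t'=t}^p(1-\sigma)^{t'-t}\chi_{t'},
\qquad\text{so that}\qquad\varrho_t(i)=q_0+(1-\sigma)\varrho_{t+1}(i)-2q_1\chi_t.
\]
The sum over $t'$ is at most $1/(1-(1-\sigma)^g)\le1+1/(\sigma g)\le2/(\sigma g)$. Hence $\varrho_t(i)\ge q_0/(2\sigma)\ge1/(4g^2)$. It suffices to show that $\mathcal L_t(j)=\mathcal L_t$ and $\mathcal L_t(i)\ge(1+\varrho_t(i))\mathcal L_t$.

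At $t=p+1$ the two losses are $1/2$ and $1$, and $q_0/\sigma\le1/2$. Assume the claim at $t+1$. In round $t$, the optimal loss is then $0$ at $\mathsf x_j^+$ and $\mathcal L_{t+1}$ at every other junction. Playing $b$ at the active step of $\mathsf{tr}_j$ therefore has optimal loss
\begin{equation}\label{eq:own}
(1-q_0-\ip b{\vartheta_{t,j}})\mathcal L_{t+1},
\end{equation}
whose minimum over $b$ is $\mathcal L_t$. From $\mathsf{tr}_i$, the chance of reaching $\mathsf x_j^+$ in this round is at most $2q_1\chi_t$. So
\begin{align*}
\mathcal L_t(i)&\ge\big[(1-\sigma)(1+\varrho_{t+1}(i))+\sigma-2q_1\chi_t\big]\mathcal L_{t+1}\\
&=(1-q_0+\varrho_t(i))\mathcal L_{t+1}\ge(1+\varrho_t(i))\mathcal L_t.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The expected regret is the expected sum of the nonnegative gaps $V_h^*-Q_h^*$ along the trajectories. We keep two kinds of gaps.

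Let $F_k$ be the event that, in episode $k$, the agent moves from a junction other than $\mathsf x_{j_k}^+$ to a label other than $\mathsf{tr}_{j_k}$. Such a move leads to another track or to a goal of loss $1$. By Lemma~\ref{lem:track}, its gap is at least $H_0/(20g^2)$.

Let $E_{k,t}$ be the event that the agent starts round $t$ of episode $k$ on $\mathsf{tr}_{j_k}$. Let $b^{k,t}$ be the sign vector played at the step of that round when this track is active. On $E_{k,t}$, by \eqref{eq:own}, each coordinate $l$ with $b_l^{k,t}\vartheta_{t,j_k,l}<0$ adds at least $2H_0\Delta/5$ to the gap.

The first round that the agent ends off its own track contains either a move from $\mathsf{tr}_{j_k}$ to $\mathsf x_{j_k}^+$ or a move counted in $F_k$. So for every $\vartheta$,
\begin{equation}\label{eq:on}
\Pr\nolimits_\vartheta(E_{k,t})\ge1-p\bar q-\Pr\nolimits_\vartheta(F_k)\ge\tfrac{15}{32}-\Pr\nolimits_\vartheta(F_k).
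\end{equation}

Let $\vartheta'$ be $\vartheta$ with coordinate $(t,j,l)$ flipped. Let $\mathrm{KL}_{t,j,l}$ and $\mathrm{TV}_{t,j,l}$ be the Kullback--Leibler divergence and the total variation distance between the laws of the whole interaction under $\vartheta$ and $\vartheta'$. The kernels differ only at the step of round $t$ when $j$ is active, and only at the active tracks $\mathsf{tr}_i$. There, two probabilities of size at least $q_{ij}/2$ change by $2\Delta$. Bounding the divergence by $\chi^2$, one such transition contributes at most $16\Delta^2/q_{ij}$.

An episode has at most one transition from an active track in each round. The chain rule therefore gives, for all $\vartheta,t,l$,
\[
\sum_{j\in J}\mathrm{KL}_{t,j,l}\le16K\Delta^2\Big(\frac1{q_0}+\frac{g-1}{q_1}\Big)\le\frac{144K\Delta^2}{q_0}=\frac{144g^2}{10^4}.
\]
By Pinsker's inequality and Cauchy--Schwarz, $\sum_j\mathrm{TV}_{t,j,l}\le g^2/10$. Hence
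\begin{equation}\label{eq:tv}
\sum_k\mathrm{TV}_{t,j_k,l}\le K/5.
\end{equation}

We finish with Assouad's argument. For $j=j_k$,
\[
\Pr\nolimits_\vartheta(E_{k,t},\,b_l^{k,t}\vartheta_{t,j,l}<0)+\Pr\nolimits_{\vartheta'}(E_{k,t},\,b_l^{k,t}\vartheta'_{t,j,l}<0)\ge\Pr\nolimits_\vartheta(E_{k,t})-\mathrm{TV}_{t,j,l}.
\]
Draw $\vartheta$ uniformly, and let $\EE$ and $\Pr$ include this draw. The two terms on the left then have the same mean. Using \eqref{eq:on},
\[
\frac{\EE R_K}{H_0}\ge\frac1{20g^2}\sum_k\Pr(F_k)+\frac\Delta5\sum_{k,t,l}\Big(\frac{15}{32}-\Pr(F_k)-\EE\,\mathrm{TV}_{t,j_k,l}\Big).
\]
By \eqref{eq:par}, $\Delta pd_0/5\le1/(160g^2)$, so each $\Pr(F_k)$ has a nonnegative total coefficient. With \eqref{eq:tv},
\[
\EE R_K\ge\frac{H_0\Delta Kpd_0}{20}=\frac{H_0d_0g\sqrt{Kp/2}}{2000}\ge\frac{d\sqrt{gH^3K}}{32000}.
\]
Some fixed $\vartheta$ attains this bound, and $\sqrt g\gtrsim\min\{m,d,\sqrt H\}^{1/4}$. \qed

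\section{Auxiliary Lemmas}

In this appendix, $\La^k=\lambda I+\sum_{\tau<k}\omega^\tau\phi^\tau(\phi^\tau)^\top$ with $\|\phi^\tau\|_2\le1$, and $S^k=\sum_{\tau<k}\omega^\tau\phi^\tau\eps^\tau$. The sequences $\omega^\tau$ and $\phi^\tau$ are predictable, and $\eps^\tau$ is a martingale difference sequence. We write $\EE_\tau$ for the conditional expectation just before the $\tau$th term is revealed.

\begin{lemma}[Elliptical potential; compare \cite{APS}]\label{lem:ell}
Let $\ell^k=\omega^k\wn{\phi^k}{\La^k}^2$. For $k'\le k$, we have $\La^k\preceq\exp(\sum_{\tau=k'}^{k-1}\ell^\tau)\La^{k'}$. If $\ell^k\le2$ and $\omega^k\le\bar\omega$ for all $k$, then
\[
\sum_{k\le K}\ell^k\le2\log\frac{\det\La^{K+1}}{\det\La^1}\le2d\log\Big(1+\frac{K\bar\omega}{d\lambda}\Big).
\]
\end{lemma}
\begin{proof}
We have $\La^{k+1}\preceq(1+\ell^k)\La^k$ and $\det\La^{k+1}=(1+\ell^k)\det\La^k$. Use $x\le2\log(1+x)$ on $[0,2]$, and $\det\La\le(\operatorname{tr}\La/d)^d$.
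\end{proof}

\begin{lemma}[{\cite[Theorem 1]{APS}}]\label{lem:aps}
Let $\lambda=1$, $\omega^\tau=1$, $|\eps^\tau|\le H$ and $x>0$. With probability at least $1-e^{-x}$, $\wn{S^k}{\La^k}^2\le H^2(\log\det\La^k+2x)$ for all $k$.
\end{lemma}

\begin{lemma}\label{lem:mult}
Let $X_\tau\in[0,b]$ be adapted and $x>0$. Each of the following holds for all $k$ simultaneously with probability at least $1-e^{-x}$:
\[
\sum_{\tau<k}X_\tau\le2\sum_{\tau<k}\EE_\tau X_\tau+bx,\qquad\sum_{\tau<k}\EE_\tau X_\tau\le2\sum_{\tau<k}X_\tau+2bx.
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp(\sum_{\tau<k}(X_\tau-2\EE_\tau X_\tau)/b)$ and $\exp(\sum_{\tau<k}(\frac12\EE_\tau X_\tau-X_\tau)/b)$ are supermartingales. Apply Ville's inequality.
\end{proof}

The last lemma is a variant, with observed squares in place of variances, of inequalities in \cite{SAVE,MGR}. As in \cite{MGR}, the proof uses the method of Pinelis \cite{Pin}.

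\begin{lemma}\label{lem:bern}
Let $z^\tau\ge\omega^\tau\wn{\phi^\tau}{\La^\tau}$ be predictable, with $z^\tau|\eps^\tau|\le b$. Let $x\ge1$. With probability at least $1-2Ke^{-x}$, for all $k\le K$,
\[
\wn{S^k}{\La^k}\le7\Big(x\sum_{\tau<k}(z^\tau\eps^\tau)^2\Big)^{1/2}+11bx.
\]
\end{lemma}
\begin{proof}
Let $F(v)=\cosh\|v\|_2$. Its Hessian has eigenvalues $\cosh\|v\|_2$ and $\sinh\|v\|_2/\|v\|_2$, both at most $F(v)$. Also $F(v+w)\le e^{\|w\|_2}F(v)$. For $\|w\|_2\le1/2$, Taylor's theorem gives
\[
F(v+w)\le F(v)+\ip{\nabla F(v)}w+\|w\|_2^2F(v).
\]
Fix $0<t\le1/(2b)$, and apply this with $v=t(\La^k)^{-1/2}S^k$ and $w=t(\La^k)^{-1/2}\omega^k\phi^k\eps^k$. Let $Y^k=\sum_{\tau<k}\EE_\tau[(z^\tau\eps^\tau)^2]\le Kb^2$. Since $\La^{k+1}\succeq\La^k$, the process
\[
\cosh\big(t\wn{S^k}{\La^k}\big)\exp(-t^2Y^k)
\]
is a supermartingale starting at $1$. By Ville's inequality, with probability at least $1-e^{-x}$ we have $\wn{S^k}{\La^k}\le2x/t+tY^k$ for all $k$.

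Take a union bound over $t=1/(2bn)$ for $n\in[K]$, and choose $n=\max\{1,\lceil\sqrt{Y^k/x}/b\rceil\}$. This gives $\wn{S^k}{\La^k}\le4bx+4.5\sqrt{xY^k}$. By Lemma~\ref{lem:mult}, outside a further event of probability $e^{-x}$, we have $Y^k\le2\sum_{\tau<k}(z^\tau\eps^\tau)^2+2b^2x$ for all $k$. Substituting proves the claim.
\end{proof}

\end{document}
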